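# High-dimensional log contrast models for aggregated taxa with measurement errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequencing errors act on fine taxonomic units, but log contrast models are usually fitted after these units have been summed into genera. The resulting error on the log scale is in general neither centered nor independent of the covariates, and existing corrections do not cover it. We construct a consistent estimator whose guarantees do not depend on how many units are summed, and we determine how many specimens any method needs. With $s$ relevant genera among $p$ and lognormal errors of log-variance $\tau^2$, the required sample size is

$$\exp\{(1+o(1))(\tau\log s/\pi)^2\},$$

up to a factor $\log p$. Aggregation therefore turns a problem of polynomial sample complexity into a superpolynomial one, even when the error law is known and the response is noiseless. The shape of the error law decides whether this happens. Polynomial sample sizes suffice when its Mellin transform is bounded below by an exponential, and fail when it decays faster than every exponential. For gamma errors, a randomized aggregation rule removes the cost entirely.

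## 1 Introduction

A sequencing experiment describes a microbial community by the relative abundances of thousands of strains or operational taxonomic units (OTUs). The standard tool for relating such compositions to an outcome is the log contrast model (Aitchison and Bacon-Shone, 1984; Lin et al., 2014). It is seldom fitted to the OTUs themselves. Most OTUs are absent from most specimens, so they are first summed into genera or families, and the logarithms of these sums serve as predictors.

Measured compositions are also distorted. In the model of McLaren et al. (2019), each taxon is multiplied by its own error and the result is renormalized. Tan et al. (2024) observed that the normalization cancels in a log contrast, which leaves an additive error. Building on Loh and Wainwright (2012) and Datta and Zou (2017), they proposed the Eric Lasso and gave a sign consistency result for $n\gg s^4\log p$. Zhao and Wang (2024) developed inference under lognormal errors. Li and Wang (2026) let taxa share coefficients along a tree; their predictors are sums of logarithms, so the error remains additive. Shi et al. (2022) studied the separate problem of sampling error in read counts.

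These multiplicative error theories assume that the errors attach to the components whose logarithms enter the regression. However, extraction and amplification act on organisms, while the taxonomic rank is chosen by the analyst. Summation does not commute with multiplicative perturbation (Egozcue and Pawlowsky-Glahn, 2005), and the measurement efficiency of a higher taxon changes with its makeup (McLaren et al., 2022). In the data example of Tan et al. (2024), 3068 OTUs are first summed into genera and artificial errors are applied afterwards. We ask what can be learned when the errors come first.

This is a nonlinear errors-in-variables problem. For a scalar covariate, corrected scores and Fourier deconvolution are available (Stefanski, 1989; Taupin, 2001; Butucea and Taupin, 2008). Applied OTU by OTU, they give bounds that grow exponentially with the size of a genus. Deconvolution lower bounds (Fan, 1991) do not transfer directly either, since a regression estimator may reweight specimens or use the response nonlinearly.

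We resolve both difficulties. First, we correct the logarithm of a sum of noisy abundances, with bias and variance bounds free of the number of summands. Second, we show that the average log abundance of many genera can be prescribed exactly while leaving almost no trace in the data. The resulting upper and lower bounds match in the lognormal case, including the constant in the exponent.

Section 2 gives the model and the estimator, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the supplementary materials.

## 2 Methods

### 2.1 Preliminaries

The OTUs $1,\dots,m$ are partitioned into known groups $G_1,\dots,G_p$. A specimen has true composition $U=(U_1,\dots,U_m)$. Individual $U_j$ may vanish, but the group totals $A_g=\sum_{j\in G_g}U_j$ are positive. With $X_g=\log A_g$, the response follows

$$y=\beta_0+X^T\beta^*+\epsilon,\qquad \mathbf 1^T\beta^*=0,\qquad \mathbb E(\epsilon\mid U)=0.\tag{1}$$

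We observe $n$ independent copies of $(y,O)$, where

$$O_j=\frac{U_jE_j}{\sum_{k=1}^mU_kE_k}.\tag{2}$$

The errors $E_j>0$ have known laws, are mutually independent, and are independent of $(U,y)$. We call them *lognormal* if the $\log E_j$ are i.i.d. $\mathcal N(0,\tau^2)$ with $\tau>0$. The setting of Tan et al. (2024) corresponds to groups of size one.

Up to a term common to all groups, $\log\sum_{j\in G_g}O_j$ equals $X_g+B_g$, where

$$B_g=\log\sum_{j\in G_g}\frac{U_j}{A_g}E_j .$$

For lognormal errors, $\mathbb E(B_g\mid U)$ is zero when one OTU of the group is present. By Jensen's inequality it is positive when several are. Hence $B_g$ is generally correlated with both $X$ and $y$, and subtracting an error covariance does not remove the bias.

We write $P=I_p-\mathbf 1\mathbf 1^T/p$ and $\Sigma=\operatorname{cov}(PX)$. The Mellin transform of the $j$th error is $\phi_j(w)=\mathbb E E_j^w$, and $\omega=\operatorname{Im}w$.

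### 2.2 Log contrast models with aggregated measurement errors

We start from the identity

$$\log A_g=\int_0^\infty\Big(e^{-u}-\prod_{j\in G_g}e^{-uU_j}\Big)\frac{du}u,$$

in which each factor involves a single OTU. For $\Lambda\ge1$ and integers $k\ge1$, define

$$\chi_k(w)=\frac{\int_{-k}^ke^{\Lambda(w-it)^2}dt}{\int_{-k}^ke^{-\Lambda t^2}dt},\qquad f_{jk}(a)=\frac1{2\pi i}\int_{\operatorname{Re}w=-1/4}\frac{\Gamma(-w)\chi_k(w)}{\phi_j(w)}\,a^w\,dw,\tag{3}$$

with $f_{jk}(0)=1$. The function $\chi_k$ is a smooth frequency cutoff, and $f_{jk}(aE_j)$ is nearly unbiased for $e^{-a}$.

The product of these estimators can be exponentially large in $|G_g|$, so we truncate it. Fix $\nu>0$ and positive integers $q$ and $k_0\le K$. Put $\kappa(z)=-\nu\log\{1-(1-e^{-1/\nu})z\}$, so that $\kappa(0)=0$ and $\kappa(1)=1$. Let

$$F_j(z,a)=e^{-a}+\kappa(z)\{f_{jk_0}(a)-e^{-a}\}+\sum_{k=k_0+1}^Kz^{qk}\{f_{jk}(a)-f_{j,k-1}(a)\}.$$

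For $V=(V_j)_{j\in G_g}$, define

$$\Phi(V)=\sum_{l=0}^{2qK}[z^l]\prod_{j\in G_g}F_j(z,V_j),\tag{4}$$

where $[z^l]$ extracts a Taylor coefficient at zero. Truncating a Taylor series after the map $\kappa$ is a device from Barvinok's (2016) interpolation method.

Let $\bar O$ be the observed subcomposition of group $g$, normalized to sum to one, and let $\gamma$ be Euler's constant. Set

$$\psi_{1g}=\int_0^\infty\{e^{-u}-\Phi(u\bar O)\}\frac{du}u,\qquad \psi_{2g}=-2\int_0^\infty\{e^{-u}-\Phi(u\bar O)\}(\log u+\gamma)\frac{du}u.\tag{5}$$

The corrected log abundance and its estimated error variance are

$$\hat X_g=\log\sum_{j\in G_g}O_j+\psi_{1g},\qquad v_g=\psi_{1g}^2-\psi_{2g}.$$

Thus $\hat X=X+\xi$ up to a multiple of $\mathbf 1$, where $\xi_g=B_g+\psi_{1g}$.

To eliminate the means, arrange the specimens in disjoint pairs. For each pair, with primes marking the second specimen, compute

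$$S=\tfrac12P\{(\hat X-\hat X')(\hat X-\hat X')^T-\operatorname{diag}(v+v')\}P,\qquad r=\tfrac12P(\hat X-\hat X')(y-y').$$

Split the pairs into $\lceil32\log p\rceil$ equal batches, discarding any remainder. Let $\hat\Sigma$ and $\hat\rho$ be the entrywise medians of the batch means of $S$ and $r$. Put

$$\mathcal B=\{b:\mathbf 1^Tb=0,\ \|b\|_2\le1,\ \|b\|_1\le\sqrt s\},\qquad \|z\|_{\mathcal B}=\sup_{b\in\mathcal B}b^Tz.$$

Our estimator solves the convex program

$$\hat\beta\in\arg\min\{\|b\|_1:\ b\in\mathcal B,\ \|\hat\Sigma b-\hat\rho\|_{\mathcal B}\le\lambda\},\tag{6}$$

with $\hat\beta=0$ if the program is infeasible. It is a variant of the Dantzig selector (Candès and Tao, 2007; Belloni et al., 2017).

***Remark 1***: The construction is scale invariant and uses no reference component. It also covers Gaussian log errors with a known covariance $\Sigma_E\preceq\tau^2I$. Multiplying $O$ by simulated errors of log-covariance $\tau^2I-\Sigma_E$ reduces this case to the lognormal one.

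***Remark 2***: If the $E_j$ are i.i.d. gamma with shape $\alpha\ge1/2$, there is a simpler method. Replace each addition within a group by

$$a\oplus b=a+b+2\Theta\sqrt{ab}.\tag{7}$$

Here $\Theta$ is a fresh symmetric variable with $\Theta^2\sim\mathrm{Beta}(1/2,\alpha-1/2)$, and $\Theta=\pm1$ if $\alpha=1/2$. This is Kingman's (1963) radial addition, written for squared lengths. We show that the group totals so obtained, once renormalized, obey (2) exactly, with the same error law.

## 3 Theoretical analysis

We use two conditions. The constants $L\ge4$, $C_0\ge1$ and $\tau\ge0$ are fixed.

**Condition 1.** The vector $\beta^*$ has at most $s$ nonzero entries and $\|\beta^*\|_2\le1$. Every zero-sum unit vector $b$ satisfies $L^{-1}\le b^T\Sigma b\le L$. The fourth central moments of each $(PX)_g$, of $X^T\beta^*$ and of $\epsilon$ are at most $L$.

**Condition 2.** For all $j$ and $-1/4\le\operatorname{Re}w\le5/4$,

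$$\mathbb E|E_j^w|\le C_0,\qquad |\phi_j(w)|^{-1}\le C_0\exp(C_0|\omega|+\tau^2\omega^2/2).$$

Condition 1 does not restrict the number of OTUs or the composition within groups. Condition 2 holds for lognormal errors. It holds with $\tau=0$ for the gamma errors of Remark 2, and for the uniform errors in the data example of Tan et al. (2024).

Let $n^*$ be the smallest $n$ for which some estimator, possibly randomized, satisfies $\operatorname{pr}(\|\hat\beta-\beta^*\|_2\le1/4)\ge2/3$ under every law obeying (1) and Condition 1. Our main result is the following.

**Theorem 1 (sample size).** *Suppose that $p\ge2s$ and that at least $s$ groups contain two or more OTUs. The following hold as $s\to\infty$, uniformly over such partitions.*

*(a) For lognormal errors,*

$$\exp\Big\{(1-o(1))\frac{\tau^2\log^2s}{\pi^2}\Big\}\le n^*\le\exp\Big\{(1+o(1))\frac{\tau^2\log^2s}{\pi^2}\Big\}\log p .$$

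*(b) Under Condition 2 with $\tau=0$, $n^*\le s^C\log p$ for a constant $C$.*

*(c) If the errors are i.i.d. from a fixed law with $\mathbb E|\log E_1|<\infty$ and $|\omega|^{-1}\log|\phi_1(i\omega)|\to-\infty$ as $|\omega|\to\infty$, then $n^*$ grows faster than every power of $s$.*

*(d) For i.i.d. gamma errors with fixed shape $\alpha\ge1/2$, $n^*$ equals its value for $p$ groups of size one, and is at most $Cs^2\log p$.*

The upper bounds in (a) and (b) rest on the next two theorems. Their constants do not depend on $m,p,s,n,K$ or the partition.

**Theorem 2 (corrected logarithms).** *In each of the two cases below, every group and every $U$ satisfy*

$$|\psi_{1g}|,|\psi_{2g}|\le M,\qquad |\mathbb E(\xi_g\mid U)|\le\delta,\qquad |\mathbb E(\xi_g^2-v_g\mid U)|\le\delta.\tag{8}$$

*(a) Assume Condition 2 and fix $\eta\in(0,1)$. There are $\Lambda,\nu,q,k_0,C$, depending only on $(\eta,\tau,C_0)$, such that for all $K\ge k_0$ one may take*

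$$M=\exp\{(1+\eta)\tau^2K^2+CK\},\qquad \delta=Ce^{-(\pi-\eta)K}.$$

*(b) Assume lognormal errors with $\tau$ below a universal constant. Take $\Lambda=1$ and $K=\lfloor2/\tau^2\rfloor$, and replace (4) by $\Phi(V)=\prod_jf_{jK}(V_j)$. Then one may take $M=C$ and $\delta=Ce^{-2\pi/\tau^2}$, with $C$ universal.*

**Theorem 3 (error bound and sign consistency).** *Assume Conditions 1 and 2, and (8) with $M\ge1$. For a sufficiently large constant $C$, let $n\ge C\log p$ and*

$$\lambda=C\Big(\sqrt s\,\delta+sM^2\sqrt{\log p/n}\Big).$$

*With probability at least $1-1/p$: (a) $\|\hat\beta-\beta^*\|_2\le4L\lambda$; (b) if every nonzero $|\beta_g^*|$ exceeds $8L\lambda$, then thresholding $\hat\beta$ at $4L\lambda$ recovers $\operatorname{sgn}(\beta^*)$.*

The lower bounds hold in the correctly specified model with known normal noise.

**Theorem 4 (indistinguishable coefficients).** *Let the partition be as in Theorem 1, and let $\sigma\in[0,1]$. Suppose either that*

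*(a) the errors are lognormal and $n\le\exp\{(1-\eta)(\tau\log s/\pi)^2\}$ for a fixed $\eta\in(0,1)$, or*

*(b) the errors are as in Theorem 1(c) and $n$ is at most a fixed power of $s$.*

*Then for large $s$ there are two laws satisfying Condition 1, with $\epsilon\sim\mathcal N(0,\sigma^2)$ independent of $U$, under which the distributions of the data are at total variation distance $o(1)$. Their coefficient vectors have different supports and lie at distance $1/\sqrt3$. All their nonzero entries are at least $(2s)^{-1/2}$ in absolute value.*

***Remark 3***: The constant in Theorem 1(a) can be read as follows. Cutting off at frequency $K$ leaves a bias of about $e^{-\pi K}$ in each group. These biases can accumulate to $\sqrt s\,e^{-\pi K}$, so $K\approx\log s/(2\pi)$ is needed. A covariance between two groups involves four OTUs at this frequency, and each costs a factor $e^{\tau^2K^2}$ in variance. Theorem 2 shows that further OTUs do not change this leading cost.

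***Remark 4***: Consider exact sign recovery under lognormal errors, with nonzero coefficients of size at least $(2s)^{-1/2}$. Theorem 4 rules it out when $\log n\le(1-\eta)(\tau\log s/\pi)^2$. Theorems 2 and 3, with $K$ slightly above $\log s/\pi$, achieve it for large $s$ when $\log(n/\log p)\ge(4+\eta)(\tau\log s/\pi)^2$. For this task we determine the order of the exponent but not its constant.

***Remark 5***: Suppose that the errors contain further independent, unmodelled lognormal factors of log-variance $\Delta\le1$. The term they add to $\xi_g$ has mean in $[0,\Delta/2]$ by Jensen's inequality, and variance at most $\Delta$ by the Gaussian Poincaré inequality. Conditioning on these factors shows that (8) holds with $C(\delta+\Delta)$ in place of $\delta$. An external underestimate of $\tau^2$ with error $o(s^{-1/2})$ is therefore enough for consistency.

## 4 Discussion

The cancellation that makes multiplicative errors tractable in log contrast models holds at the rank where the errors arise. At coarser ranks the coefficients remain estimable, however many OTUs are pooled, but the cost depends on the whole error law. Gamma and lognormal errors of equal variance can lead to polynomial and superpolynomial sample sizes, respectively.

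The lognormal barrier is asymptotic. The exponent $(\tau/\pi)^2\log s$ is small for moderate $\tau$ and $s$, and Theorem 2(b) is the more relevant statement for small errors. It reduces a bias of order $\tau^2$ to $O(e^{-2\pi/\tau^2})$ with a bounded correction.

This article is theoretical and reports no simulations or data analyses. We have not optimized the polynomial exponents in Theorem 1(b) and (d). We also assume a known error law, apart from Remark 5, and do not model the sampling of reads.

# Supplementary Materials

## A Proofs

The positive constants $C,c$ may change from line to line. For a function $f$ on $[0,\infty)$ with $f(0)=0$, put

$$\|f\|=\sup_{a>0}\frac{|f(a)|}{\min(a,a^{-1/4})}.$$

Write

$$f_0(a)=e^{-a},\qquad \bar f_{j0}(a)=\mathbb Ee^{-aE_j},\qquad \bar f_k(a)=\mathbb Ef_{jk}(aE_j)\quad(k\ge1).$$

By Fubini's theorem, $\bar f_k$ is the integral in (3) without the factor $1/\phi_j$, so it does not depend on $j$. Omitting $\chi_k$ as well gives $f_0$, by Mellin inversion. Lemmas 1–3 assume Condition 2.

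**Lemma 1.** *For fixed $\Lambda\ge1$ large enough that (3) converges, $\|\bar f_k-f_0\|\le Ce^{-\pi k/2}$. If $\Lambda=1+\tau^2/\eta$, then (3) converges and*

$$\|f_{jk}-f_0\|\le\exp\{(1+\eta)\tau^2k^2/2+Ck\}.$$

*Proof.* We have $\chi_k(0)=1$, and $\int_{\mathbb R}e^{\Lambda(w-it)^2}dt$ does not depend on $w$. Gaussian tail bounds therefore give, in the strip of Condition 2,

$$|\chi_k(w)|\le Ce^{-\Lambda(|\omega|-k)_+^2},\qquad |1-\chi_k(w)|\le Ce^{-\Lambda(k-|\omega|)_+^2}.\tag{S.1}$$

Let $h$ be bounded and continuous on the strip, analytic inside it, and zero at the origin. Then

$$\Big\|\frac1{2\pi i}\int_{\operatorname{Re}w=-1/4}\Gamma(-w)h(w)a^wdw\Big\|\le|h(1)|+C\max_{x\in\{-1/4,\,5/4\}}\int e^{-\pi|\omega|/2}|h(x+i\omega)|\,d\omega.\tag{S.2}$$

For $a\ge1$ this follows from Stirling's formula. For $a<1$, first move the contour to $\operatorname{Re}w=5/4$; the only pole crossed is $w=1$.

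Taking $h=\chi_k-1$ proves the first claim. For the second, take $h=\chi_k/\phi_j-1$ and use

$$\omega^2\le(1+\eta)k^2+(1+1/\eta)(|\omega|-k)_+^2.\qquad\square$$

**Lemma 2.** *There are $c_1,c_2>0$ with the following property. Suppose that each complex function $H_j$ is within distance $c_1$, in $\|\cdot\|$, of a convex combination of $f_0$ and $\bar f_{j0}$. If $a_j\ge0$ and $u=\sum_ja_j$, then*

$$\Big|\prod_jH_j(a_j)-e^{-u}\Big|\le C\mu(u),\qquad \mu(u)=\min(u,u^{-c_2}).$$

*Proof.* Since $\mathbb EE_j^{-1/4}\le C_0$, we have $\operatorname{pr}(E_j\ge c)\ge1/2$ for some $c>0$. Hence

$$\bar f_{j0}(a)\le\min\{(1+e^{-ca})/2,\ C_0a^{-1/4}\}.$$

It follows that $f_0$ and $\bar f_{j0}$ are at most $(1+a)^{-2c_2}$ for some $c_2\in(0,1/8]$. Both are also at least $1-C_0a$. Choose $c_1\le1$ so that

$$c_1\min(a,a^{-1/4})\le(1+a)^{-c_2}-(1+a)^{-2c_2}\quad\text{for all }a>0.$$

Then $|H_j(a)|\le(1+a)^{-c_2}$ and $|1-H_j(a)|\le2C_0a$. The product therefore has modulus at most $(1+u)^{-c_2}$ and differs from one by at most $2C_0u$. $\square$

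**Lemma 3.** *Let $a_j\ge0$ sum to one, and let $K$ exceed a sufficiently large constant. For $l=0,1$,*

$$\Big|\int_0^\infty\Big\{\prod_j\bar f_K(ua_j)-e^{-u}\Big\}(\log u)^l\frac{du}u\Big|\le Ce^{-\pi K}.$$

*Proof.* Put $d=\bar f_K-f_0$. By Lemmas 1 and 2, the polynomial $z\mapsto\prod_j\{e^{-ua_j}+zd(ua_j)\}-e^{-u}$ is bounded by $C\mu(u)$ on $|z|\le ce^{\pi K/2}$. Cauchy's estimates for its terms of degree at least two give

$$\prod_j\bar f_K(ua_j)-e^{-u}=\sum_jd(ua_j)e^{-u(1-a_j)}+O\{e^{-\pi K}\mu(u)\}.$$

For $0<a\le1$ and complex $|t|\le1/8$, define the analytic function

$$J_a(t)=\int_0^\infty d(ua)e^{-u(1-a)}u^{t-1}du.$$

It suffices to prove $|J_a(t)|\le Cae^{-\pi K}$. Cauchy's estimate then gives the same bound for $J_a'(0)$, and we can sum over $j$.

For $a<1$, write $d$ as a contour integral on $\operatorname{Re}w=1/2$ and integrate in $u$:

$$J_a(t)=\frac1{2\pi i}\int_{\operatorname{Re}w=1/2}\Gamma(-w)\{\chi_K(w)-1\}\Gamma(w+t)\,a^w(1-a)^{-w-t}dw.$$

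If $a\le1/2$, move the contour to $\operatorname{Re}w=5/4$. The residue at $w=1$ is $O(ae^{-K^2})$ by (S.1).

If $a>1/2$, move it to $\operatorname{Re}w=-1/4$. The only pole crossed is $w=-t$. Its residue is $O(e^{-(K-1)^2})$, by (S.1) and the maximum principle for $\Gamma(-w)\{\chi_K(w)-1\}$ on $|w|\le1/4$.

On the new contour, in either case, $|a^w(1-a)^{-w-t}|\le Ca$ and $|\Gamma(-w)\Gamma(w+t)|\le Ce^{-\pi|\omega|}$. By (S.1) the integral is $O(ae^{-\pi K})$. The case $a=1$ follows by dominated convergence. $\square$

### Proof of Theorem 2

Fix a group and drop the index $g$. In Parts I and II take $\Lambda=1+\tau^2/\eta$.

#### Part I: bounds for $\Phi$

On $|z|\le1$ we have $-\nu\log2\le\operatorname{Re}\kappa\le1$ and $|\operatorname{Im}\kappa|\le\pi\nu/2$. Given $\nu$, we can thus choose $q$ so that $\kappa$ is analytic, and within $2\nu$ of $[0,1]$, on the disc

$$|z|\le\varrho:=\exp\{(\pi-\eta)/(2q)\}.$$

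Let $\bar F_j(z,a)=\mathbb EF_j(z,aE_j)$. On this disc, Lemma 1 shows that the distance from $\bar F_j(z,\cdot)$ to a convex combination of $f_0$ and $\bar f_{j0}$ is at most

$$C\nu+Ce^{-\pi k_0/2}+C\sum_{k>k_0}e^{-\eta k/2}.$$

Choose $\nu$ small and $k_0$ large, so that this is at most $c_1$ and Lemma 3 applies for $K\ge k_0$.

Put $a_j=U_j/A$ and $V_j=a_jE_j$. By independence, $\mathbb E\Phi(uV)$ is the Taylor polynomial of degree $2qK$ of $\prod_j\bar F_j(z,ua_j)$, evaluated at $z=1$. Also $\bar F_j(1,\cdot)=\bar f_K$. Lemma 2 and Cauchy's estimates give

$$\Big|\mathbb E\Phi(uV)-\prod_j\bar f_K(ua_j)\Big|\le C\mu(u)\sum_{l>2qK}\varrho^{-l}\le Ce^{-(\pi-\eta)K}\mu(u).\tag{S.3}$$

Next define $\varrho_0$ by $\varrho_0^q=\exp\{-(1+\eta)\tau^2K/2-C_1\}$. If the constant $C_1$ is large enough, Lemma 1 gives, for $|z|\le\varrho_0$,

$$\|F_j(z,\cdot)-f_0\|\le Ce^{-C_1/q}+2\sum_{k>k_0}e^{(C-C_1)k}\le c_1.$$

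Lemma 2 and Cauchy's estimates on this smaller disc yield

$$|\Phi(u\bar O)-e^{-u}|\le C\mu(u)\sum_{l\le2qK}\varrho_0^{-l}\le\exp\{(1+\eta)\tau^2K^2+CK\}\,\mu(u).\tag{S.4}$$

Inserting (S.4) in (5) proves the bounds on $\psi_1$ and $\psi_2$.

#### Part II: the bias

We have $V=e^B\bar O$. Expanding the identity $\int_0^\infty\{\exp(-ue^B)-e^{-u}\}u^{t-1}du=\Gamma(t)(e^{-tB}-1)$ at $t=0$ gives

$$\int_0^\infty\{e^{-ue^B}-e^{-u}\}\frac{du}u=-B,\qquad \int_0^\infty\{e^{-ue^B}-e^{-u}\}(\log u+\gamma)\frac{du}u=\frac{B^2}2.$$

Substitute $ue^B$ for $u$ in (5), and note that $\xi^2-v=B^2+2B\psi_1+\psi_2$. This gives

$$\xi=\int_0^\infty\{e^{-u}-\Phi(uV)\}\frac{du}u,\qquad \xi^2-v=-2\int_0^\infty\{e^{-u}-\Phi(uV)\}(\log u+\gamma)\frac{du}u.\tag{S.5}$$

By Condition 2 and convexity,

$$\mathbb E(e^B\mid U)\le C_0,\qquad \mathbb E(e^{-B/4}\mid U)\le C_0.\tag{S.6}$$

By (S.4), the integrals of the absolute values of the integrands in (S.5) are at most $CM(1+B^2)$. We may therefore take expectations inside. Lemma 3 and (S.3) complete the proof of (a).

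#### Part III: small lognormal errors

For $\tau\le1$, Condition 2 holds with $C_0=3$. With $\Lambda=1$ and $K=\lfloor2/\tau^2\rfloor$, (S.1) gives $|\chi_K(w)|e^{\tau^2\omega^2/2}\le Ce^{|\omega|}$. Hence $h=\chi_K(\phi_j^{-1}-1)$ satisfies

$$|h(w)|\le C\tau^2(1+\omega^2)e^{|\omega|}.$$

By (S.2) and Lemma 1, $\|f_{jK}-f_0\|\le C\tau^2+Ce^{-\pi K/2}$, which is at most $c_1$ for small $\tau$. Lemma 2 gives $M=C$. Since now $\mathbb E\Phi(uV)=\prod_j\bar f_K(ua_j)$, Lemma 3 and (S.5) give $\delta=Ce^{-\pi K}$. This proves (b). $\square$

### Proof of Theorem 3

Both $\hat\beta$ and $\beta^*$ lie in the unit ball, so we may assume $\sqrt s\,\delta\le1$. For a pair of specimens put

$$\tilde X=P(X-X')/\sqrt2,\qquad e=\mathbb E(\xi-\xi'\mid U,U')/\sqrt2,$$

so that $\|e\|_\infty\le\sqrt2\,\delta$. Given the compositions and responses, the pairs $(\xi_g,v_g)$ are independent across groups and specimens. Thus (8) gives

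$$\mathbb ES=\mathbb E(\tilde X+Pe)(\tilde X+Pe)^T+PHP,\qquad \mathbb Er=\Sigma\beta^*+\mathbb E\{Pe\,(y-y')\}/\sqrt2,$$

where $H$ is diagonal with entries $O(\delta)$. Every $b\in\mathcal B$ satisfies $|b^Te|\le\sqrt{2s}\,\delta$ and $\mathbb E(b^T\tilde X)^2\le L$. Therefore

$$\sup_{b\in\mathcal B}\|(\mathbb ES-\Sigma)b\|_{\mathcal B}+\|\mathbb Er-\Sigma\beta^*\|_{\mathcal B}\le C\sqrt s\,\delta.$$

By (8) and (S.6), $\mathbb E\xi_g^4\le CM^4$ and $|v_g|\le2M^2$. The rows of $P$ have $\ell_1$ norm at most two, so the entries of $S$ and $r$ have variance at most $CM^4$.

By Chebyshev's inequality, each batch mean of a given entry is within $CM^2\sqrt{\log p/n}$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $p^{-4}$. A union bound over the $p^2+p$ entries shows that, with probability at least $1-1/p$,

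$$\sup_{b\in\mathcal B}\|\hat\Sigma b-\hat\rho-\Sigma(b-\beta^*)\|_{\mathcal B}\le\lambda.$$

On this event $\beta^*$ is feasible in (6). Hence $h=\hat\beta-\beta^*$ satisfies $\|h\|_1\le2\sqrt s\|h\|_2$ and $\|\Sigma h\|_{\mathcal B}\le2\lambda$. If $h\ne0$, then $h/(2\|h\|_2)\in\mathcal B$, so $\|h\|_2/(2L)\le2\lambda$. This proves (a), and (b) follows from $\|h\|_\infty\le\|h\|_2$. $\square$

### Proof of Theorem 4

Let $\ell(x)=\log\{2\cosh(x/2)\}$, the log total of two OTUs with abundances $e^{x/2}$ and $e^{-x/2}$. The next lemma steers a sum of such log totals toward a target. The noisy log ratios and the remaining gap together reveal almost nothing about that target.

**Lemma 4.** *Fix $\eta\in(0,1)$ and $\tau>0$. There is a constant $\bar\ell$ such that, for all large $N$ and every $t\in\mathbb R$, some exchangeable random vector $x\in\mathbb R^N$ has the following properties. Let $W-x\sim\mathcal N(0,2\tau^2I)$ be independent of $x$, and put*

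$$D_i=\ell(x_i)-\bar\ell,\qquad R=\sum_iD_i-\sqrt N\,t.$$

*(i) $\sup_t\mathbb ED_1^4\to0$ as $N\to\infty$.*

*(ii) There are a probability measure $Q$, not depending on $t$, and functions $h_t$ with*

$$\int h_t\,dQ=0,\qquad |h_t|\le\bar\varepsilon:=\exp\{-(1-\eta/2)\tau^2\log^2N/(4\pi^2)\},$$

*such that for $|t|\le\log^2N$ the law of $(W,R)$ is within $\exp(-\log^3N)$ of $(1+h_t)Q$ in total variation.*

*Proof. Step 1: one coordinate.* Fix a small $\theta>0$ and a large $\sigma_0$, and put $\Omega=(1-10\theta)\log N/(2\pi)$. Under the *base law*, $x\sim\mathcal N(0,\sigma_0^2)$ and $W-x\sim\mathcal N(0,2\tau^2)$ are independent. Expectations in this step refer to that law. Let $\bar\ell=\mathbb E\ell(x)$.

Given $W$, the variable $x$ is normal with variance $2\tau^2\sigma_0^2/(\sigma_0^2+2\tau^2)$. Therefore

$$|\mathbb E(\cos\Omega x\mid W)|\le\varepsilon:=\exp\Big(-\frac{\tau^2\sigma_0^2\,\Omega^2}{\sigma_0^2+2\tau^2}\Big).$$

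Choose $\theta$ and $\sigma_0$ so that $4N\varepsilon\le\bar\varepsilon$ for large $N$.

For a control $\varsigma\in\{-1,0,1\}$, define a *real step* and an *ideal step* by the respective densities

$$1+\frac\varsigma4\{\cos\Omega x-\mathbb E\cos\Omega x\},\qquad 1+\frac\varsigma4\{\cos\Omega x-\mathbb E(\cos\Omega x\mid W)\}$$

relative to the base law. Both lie in $[1/2,3/2]$, and their ratio is within $\varepsilon$ of one. In a real step, the noise $W-x$ keeps its law and is independent of $x$. In an ideal step, the law of $W$ does not depend on $\varsigma$.

The function $\ell''$ is the logistic density, with characteristic function $\pi\omega/\sinh\pi\omega$. Consequently

$$\ell(x)=\log2+\int_0^\infty\frac{1-\cos\omega x}{\omega\sinh\pi\omega}\,d\omega,$$

and

$$-\operatorname{cov}\{\ell(x),\cos\Omega x\}=\int_0^\infty\frac{e^{-\sigma_0^2(\omega^2+\Omega^2)/2}\{\cosh(\sigma_0^2\omega\Omega)-1\}}{\omega\sinh\pi\omega}\,d\omega\ge\frac{c\,e^{-\pi\Omega}}\Omega.\tag{S.7}$$

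The inequality follows by restricting the nonnegative integrand to $[\Omega,\Omega+1]$. Now $e^{-\pi\Omega}=N^{-1/2+5\theta}$, and $\varepsilon$ is smaller than every power of $1/N$. Hence, in an ideal step, $\ell(x)-\bar\ell$ has mean $-\varsigma d$, where $d\ge N^{-1/2+4\theta}$ for large $N$.

*Step 2: the vector.* Start at $R_0=-\sqrt N\,t$. Draw the coordinates one at a time by real steps, and set $R_i=R_{i-1}+D_i$. There are $T=\lceil\log^4N\rceil$ rounds, each with two blocks:

- a *steering block* of $J=\lceil N^{1-3\theta}\rceil$ steps with $\varsigma_i=\operatorname{sgn}(R_{i-1})$, where $\operatorname{sgn}0=1$;
- then a *free block* of $J'=\lceil N^{1-\theta}\rceil$ steps with $\varsigma_i=0$.

This uses $o(N)$ coordinates. Set the others equal to a fixed solution of $\ell(x)=\bar\ell$, and permute all coordinates uniformly at random. Property (i) follows, because each drawn $D_i$ has bounded fourth moment. The controls depend only on earlier $x_i$, so the noise vector is independent of $x$, as required.

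Let $P_t$ be the law of $(W,R)$, and let $Q_t$ be its law when all steps are ideal. The ratio bound in Step 1 gives

$$P_t=(1+h_t')Q_t,\qquad |h_t'|\le2N\varepsilon.\tag{S.8}$$

*Step 3: steering.* Use ideal steps and let $|t|\le\log^2N$. The martingale differences $D_i+\varsigma_id$ are conditionally sub-Gaussian with a fixed constant, because $\ell$ is Lipschitz and the step densities are bounded. Put $b=N^{1/2-\theta}$. Outside an event of probability $CN^2\exp(-cN^\theta)$, the following hold:

- every $|D_i|$ is at most $b$;
- the martingale changes by at most $b$ over every stretch of at most $J$ steps;
- it changes by at most $\sqrt N$ over every free block.

Suppose that these hold and that a round starts with $|R|\le\sqrt N\log^2N$. Since $Jd\ge N^{1/2+\theta}$, the sign of $R$ must change during the steering block. Just after the last change, $|R|\le b$, and from then on the drift points toward zero. So $|R|\le2b$ at the end of this block, and $|R|\le2b+\sqrt N$ at the end of the round. By induction, every free block starts with $|R|\le2b$.

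*Step 4: forgetting the target.* Let $W_F$ be the vector of observations in a free block and $D_F$ the sum of its increments. We claim that

$$\mathrm{TV}\{(W_F,D_F),(W_F,D_F+u)\}\le1/2\qquad(|u|\le4b).\tag{S.9}$$

We use the standard device of extracting a uniform component (Lindvall, 1992). Under the base law, $(W,\ell(x))$ has a density bounded below on a fixed rectangle. Its law is therefore a mixture in which the uniform law on that rectangle has fixed positive weight. With probability $1-o(1)$, at least $cJ'$ steps of the block use this component.

Condition on which steps these are, on $W_F$, and on the other increments. Then $D_F$ is a constant plus a sum of at least $cJ'$ independent uniform variables. Its density is unimodal and bounded by $C/\sqrt{J'}$. A shift by $u$ thus changes its law by at most $C|u|/\sqrt{J'}=o(1)$ in total variation. This proves (S.9).

Now couple the ideal processes with targets $t$ and $0$. They can share every $W_i$, since its law does not depend on the control. In each free block, couple the two end values of $R$ maximally given $W_F$. Once they agree, let the processes move together. By (S.9), they meet with conditional probability at least $1/2$ whenever both enter the block with $|R|\le2b$. Hence

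$$\mathrm{TV}(Q_t,Q_0)\le2^{-T}+CN^2e^{-cN^\theta}.$$

Take $Q=Q_0$ and $h_t=h_t'-\int h_t'\,dQ$, using a version of $h_t'$ that is jointly measurable and satisfies its bound everywhere. By (S.8), $|h_t|\le4N\varepsilon$ and $\mathrm{TV}\{P_t,(1+h_t)Q\}\le2\,\mathrm{TV}(Q_t,Q_0)$. This proves (ii). $\square$

#### Part I: the two models

Let $N=\lfloor s/3\rfloor$. Choose disjoint sets $I_0,I_1,I_2,I_3$ of $N$ groups each, with every group in $I_1\cup I_2\cup I_3$ containing at least two OTUs. Put $u_a=\mathbf 1_{I_a}/\sqrt N$.

In the first model, let $t_1,t_2,t'$ be independent standard normal variables, and set

$$t_3=\frac{t_1+t_2}2+\frac{t'}{\sqrt2},\qquad \bar t=t_1+t_2,\qquad \beta^*=\frac{u_1+u_2-2u_0}{\sqrt6},\qquad\beta_0=0.$$

The second model interchanges the indices $1$ and $3$. The assertions about the coefficient vectors are immediate.

In both models, draw $\zeta\sim\mathcal N(0,I_p-\sum_{a=1}^3u_au_a^T)$ independently. Given $(t_1,t_2,t_3)$, apply Lemma 4 independently on each $I_a$, $a=1,2,3$, with target $t_a$, and call the resulting gap $R_a$. Give two OTUs of a group $g\in I_a$ the abundances

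$$\exp(\zeta_g-\bar\ell-R_a/N\pm x_g/2).\tag{S.10}$$

Give one OTU of every other group the abundance $e^{\zeta_g}$. Set all remaining abundances to zero and normalize. Up to a multiple of $\mathbf 1$,

$$X=\zeta+\sum_{a=1}^3t_au_a+\tilde D,$$

where $\tilde D$ is $D$ centered within each of $I_1,I_2,I_3$, and is zero elsewhere. In particular, both models satisfy exactly

$$y=(\bar t-2u_0^T\zeta)/\sqrt6+\epsilon.\tag{S.11}$$

We check Condition 1. Given the targets, the three blocks of $\tilde D$ are independent and exchangeable, and each sums to zero. So $\tilde D$ has conditional mean zero. By Lemma 4(i), its covariance has operator norm $o(1)$ and its coordinates have fourth moments $o(1)$.

The covariance of $(t_1,t_2,t_3)$ has eigenvalues $1$ and $1\pm1/\sqrt2$. Hence $1/4\le b^T\Sigma b\le2$ for zero-sum unit vectors $b$ and large $s$. The fourth moments of $(PX)_g$ are at most $3+o(1)$, and $X^T\beta^*\sim\mathcal N(0,1)$. Condition 1 follows.

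#### Part II: proof of (a)

For the two OTUs in (S.10), the sum and the difference of their log errors are independent. The difference has variance $2\tau^2$, so their observed log ratio is the variable $W_g$ of Lemma 4. Put $Y_a=(W_{I_a},R_a)$.

By (S.10) and (S.11), $(y,O)$ is a fixed function of $(Y_1,Y_2,Y_3,\bar t)$ and of further variables. The latter are independent of this vector and have the same law in both models. It therefore suffices to compare the two laws of $(Y_1,Y_2,Y_3,\bar t)$.

Set $h_t=0$ for $|t|>\log^2N$. By Lemma 4(ii) and the normal tail bound, each of these laws is within $C\exp(-\log^3N)$ of the law with density

$$\mathbb E\Big[\prod_{a=1}^3\{1+h_{t_a}(Y_a)\}\ \Big|\ \bar t\,\Big]\tag{S.12}$$

relative to $Q^{\otimes3}\otimes\mathcal N(0,2)$. The expectation is over the targets only.

In both models and for every $a$, the pair $(t_a,\bar t)$ is centered normal with variances $1$ and $2$ and covariance $1$. So the constant and linear terms of (S.12) are the same in the two models. The remaining terms are at most $4\bar\varepsilon^2$ in absolute value, and both densities exceed $1/2$. Their squared Hellinger distance is therefore $O(\bar\varepsilon^4)$.

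For $n$ specimens, the total variation distance is at most

$$C\sqrt n\,\bar\varepsilon^2+Cn\exp(-\log^3N).$$

This tends to zero under the bound on $n$ in (a).

#### Part III: proof of (b)

Replace the factors $e^{\pm x_g/2}$ in (S.10) by $1$ and $e^{x_g}$. Then $\ell(x)=\log(1+e^x)$. This differs from the previous $\ell$ by $x/2$, so (S.7) is unchanged. Let $W=x+\log E$, where $E$ is the error of the second OTU, and fix $\sigma_0=1$ and $\theta=1/20$.

Now put $\varepsilon=\mathbb E|\mathbb E(\cos\Omega x\mid W)|$. This equals $\|F\|_{L^1}$, where $F$ is the convolution of $(2\pi)^{-1/2}e^{-x^2/2}\cos\Omega x$ with the law of $\log E$. Plancherel's theorem gives

$$\|F\|_{L^2}\le Ce^{-\Omega^2/16}+C\sup_{|\omega|\ge\Omega/2}|\phi_1(i\omega)|,$$

which is smaller than every power of $1/N$. For every $z>0$,

$$\varepsilon\le\sqrt{2z}\,\|F\|_{L^2}+\operatorname{pr}(|W|>z)\le\sqrt{2z}\,\|F\|_{L^2}+C/z.$$

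So $\varepsilon$ is also smaller than every power of $1/N$.

Real and ideal steps differ by at most $\varepsilon$ in total variation, and their drifts differ by $O(\sqrt\varepsilon)$. Since $\log E$ has a continuous density, the rectangle in Step 4 still exists. Steps 3 and 4 therefore apply unchanged. They give Lemma 4(ii) with $h_t=0$ and total variation error $N\varepsilon+\exp(-\log^3N)$.

Part I and the reduction to $(Y_1,Y_2,Y_3,\bar t)$ remain valid, and (S.12) now equals one in both models. The distance for $n$ specimens is at most $Cn\{N\varepsilon+\exp(-\log^3N)\}=o(1)$. $\square$

### Proof of Theorem 1

Balls of radius $1/4$ around the two coefficient vectors in Theorem 4 are disjoint. Every estimator thus fails with probability at least $1/2-o(1)$ in one of the two models. This proves (c) and the lower bound in (a).

For the upper bounds, fix $\eta\in(0,1)$ and take $K=\lceil(1+\eta)\log s/\{2(\pi-\eta)\}\rceil$ in Theorem 2(a). Then $\sqrt s\,\delta\le Cs^{-\eta/2}$, so Theorem 3 gives $n^*\le Cs^2M^4\log p$ for large $s$. Moreover,

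$$\log(s^2M^4)=\{1+O(\eta)\}(\tau\log s/\pi)^2+O_\eta(\log s).$$

Since $\eta$ is arbitrary, (a) follows. Setting $\tau=0$ gives (b).

For (d), take the gamma scale to be one. By the beta–gamma algebra, $Z=\Theta\sqrt{E_2}\sim\mathcal N(0,1/2)$ and $G=(1-\Theta^2)E_2\sim\mathrm{Gamma}(\alpha-1/2)$ are independent, with $G=0$ if $\alpha=1/2$. For $a_1,a_2\ge0$, (7) gives

$$a_1E_1\oplus a_2E_2=(\sqrt{a_1E_1}+\sqrt{a_2}\,Z)^2+a_2G.$$

The Laplace transform of this variable is

$$(1+ua_2)^{-\alpha}\,\mathbb E\exp\Big(-\frac{ua_1E_1}{1+ua_2}\Big)=\{1+u(a_1+a_2)\}^{-\alpha}.$$

It therefore has the law of $(a_1+a_2)E_1$.

The operation $\oplus$ commutes with rescaling. By induction, given $(U,y)$, the randomized group totals $\tilde O_g$ are proportional to $A_g\tilde E_g$, with $\tilde E_g$ i.i.d. gamma of shape $\alpha$. Any estimator for groups of size one can thus be applied to them with unchanged risk. Conversely, that problem is the special case in which each group has only one OTU present. The two values of $n^*$ are equal.

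Finally, take $\hat X_g=\log\tilde O_g$, $\xi_g=\log\tilde E_g-\mathbb E\log E_1$ and $v_g=\operatorname{var}(\log E_1)$. The proof of Theorem 3 applies with $\delta=0$ and constant $M$, and gives $n^*\le Cs^2\log p$. $\square$
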